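\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\dy}[1]{\|#1\|_{\mathrm{dy}}}

\begin{document}

\title{TQ-SGD: Thermal Quantization in SGD for Distributed Learning at the Communication Cost of One Average}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
How many bits must $W$ workers send to minimize a smooth, strongly convex function on $\R^d$ from stochastic gradients, with a linear speedup in $W$? The best bound known to us is $\tilde O(d\sqrt\kappa)$ bits per worker, where $\kappa$ is the condition number. This paper shows that the polynomial factor $\sqrt\kappa$ is unnecessary. For $d\ge\kappa^{2/3}$, our thermally quantized SGD (TQ-SGD) reaches error $\epsilon$ in $\tilde O(\kappa^{2/3}+\sigma^2/(\mu W\epsilon))$ parallel iterations while each worker sends $\tilde O(d)$ bits \emph{in the entire run}. Here $\sigma^2$ is the gradient variance and $\mu$ is the strong convexity constant. It follows that, for any iteration budget $T$ above this threshold, the minimum total communication over all protocols is $\tilde\Theta(d+d\sigma^2/(\mu\epsilon T))$ bits. This is the cost of estimating a single Gaussian mean. The method turns quantization error into the thermal noise of a mechanical system, and an entropy inequality shows that this error does not accumulate.
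\end{abstract}

\section{Introduction}

Gradient quantization saves bandwidth in each iteration of distributed learning, but the noise it adds may call for more iterations. The quantity that matters is the total number of bits. Yan, Huang, Lan and Song \cite{dqsgd} formulated its minimization as the Dynamic Quantization Problem (DQP): given $W$ workers, $T$ iterations and a target error $\epsilon$, send as few bits as possible. They solved a relaxation in which the optimizer and the quantizer are fixed and only the word length varies. Their solution spends at least $WTd$ bits.

The unrestricted problem has a polynomial gap. Suppose that $T$ is about $\sigma^2/(\mu W\epsilon)$, so that all workers are needed. Lower bounds for mean estimation then give $\Omega(Wd)$ bits. Accelerated minibatch SGD uses $\tilde O(\sqrt\kappa)$ rounds and $\tilde O(Wd\sqrt\kappa)$ bits. Neither factor in this cost looks removable. Local computation cannot replace the rounds \cite{woodworth}. Unbiased compression to $d/\omega$ bits per round multiplies the variance by about $\omega$, which destroys the speedup.

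We show that the lower bound is nevertheless the correct one. The workers communicate often, but almost all of their messages carry far less than one bit per coordinate. The quantization error is made exactly Gaussian, and the server applies a friction matched to it. The optimization variable then behaves like a particle in a heat bath. The heat it can absorb is bounded by its gain in entropy, however many noisy messages it receives.

Our contributions are the following.

$\bullet$ We prove a convergence bound for arbitrary smooth, strongly convex objectives in which the contribution of quantization grows only logarithmically with the number of steps (Theorem~\ref{thm:energy}).

$\bullet$ We design TQ-SGD, which attains a linear speedup up to a factor $O(\log^2(2\kappa))$ with $\tilde O(d(W+\sqrt\kappa)+W\kappa^{2/3})$ bits in total (Theorem~\ref{thm:main}).

$\bullet$ We remove the term $d\sqrt\kappa$ by letting workers decode with their own gradients as side information. Each worker then sends $\tilde O(d+\kappa^{2/3})$ bits, for every $W$ (Theorem~\ref{thm:side}).

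$\bullet$ We determine the value of the unrestricted DQP up to logarithmic factors for $d\ge\kappa^{2/3}$ and $T=\tilde\Omega(\kappa^{2/3}+\sigma^2/(\mu W\epsilon))$ (Corollary~\ref{cor:dqp}). Plain SGD already needs $\Omega(\kappa+\sigma^2/(\mu W\epsilon))$ iterations.

\section{Related Work}

Unbiased quantizers such as QSGD \cite{qsgd} and RATQ \cite{ratq}, and the dynamic rule of \cite{dqsgd}, are analyzed by adding the quantization variance to the sampling variance. Error feedback \cite{ef} protects the statistical term, but multiplies the number of rounds by the compression ratio. Combining compression with accelerated SGD \cite{lan} gives $\tilde O(d\sqrt\kappa)$ bits per worker \cite{he}. This is the best bound we know under our assumptions. The matching lower bound of \cite{he} concerns worst-case compressors and linear-span methods, so it does not apply to a designed code.

Smaller costs were known with stronger access to the data. If every sample loss is smooth and can be evaluated at several points, distributed SVRG uses $\tilde O(1+\sqrt{\kappa/T})$ rounds with $T$ samples per worker \cite{dsvrg}. At $T=\kappa^{2/3}$ this still amounts to $d\kappa^{1/6}$ bits per worker. Bit complexity with exact access to local functions is studied in \cite{tl,ak,ghadiri}. We use each sample once and assume nothing about individual sample losses.

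Several ingredients of our method come from earlier work. Exact channel simulation is taken from \cite{sfrl}, and quantizers with Gaussian error are used for federated learning in \cite{hegazy}. Dyadic partial sums are standard in private counting and private optimization \cite{dwork,kairouz}. Our exchange step is Lowe's momentum-conserving thermostat \cite{lowe}. Friction is matched to gradient noise for sampling in \cite{sghmc}, and to colored noise in \cite{ceriotti}. Hamiltonian dynamics is used for optimization in \cite{fu}, and random evaluation times appear in \cite{shen}. Our use of side information follows \cite{pml,wz}. The new step is to use a thermostat as the decoder of a gradient code, so that a single dyadic norm controls both the bit count and the optimization error.

\section{Problem Formulation}

A server and $W$ workers wish to minimize $F:\R^d\to\R$. We make the three assumptions of \cite{dqsgd}. All norms without a subscript are Euclidean.

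\begin{assumption}[Stochastic gradients]\label{a1}
A call to the oracle at $x$ draws a fresh independent sample $\xi$ and returns $g(x;\xi)$, where $\E g(x;\xi)=\nabla F(x)$ and $\E\|g(x;\xi)-\nabla F(x)\|^2\le\sigma^2$.
\end{assumption}
\begin{assumption}[Smoothness]\label{a2}
The gradient $\nabla F$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[Strong convexity]\label{a3}
The function $F$ is $\mu$-strongly convex.
\end{assumption}

Let $x^*$ be the minimizer, $f=F-F(x^*)$ and $\kappa=L/\mu$. We will use
\[
\|\nabla F(x)\|^2\le2Lf(x),\qquad \tfrac\mu2\|x-x^*\|^2\le f(x)\le\langle\nabla F(x),x-x^*\rangle .
\]
All parties know $L,\mu,\sigma$, a point $y_0$ and a bound $\Delta\ge f(y_0)$. We assume $\Delta\ge20\epsilon$ throughout.

A protocol has $T$ iterations. In each of them the workers act in parallel, and each makes at most one oracle call. Between iterations they may communicate freely, using shared randomness. As in \cite{dqsgd}, only the bits sent by workers are charged. Formally, those bits form a public transcript. The transcript and the shared randomness determine who speaks next, when the protocol stops, and the server's output $\hat x$. The problem is
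\begin{equation}
\text{(DQP):}\qquad B^*(T,W,\epsilon)=\inf_{\text{protocols}}\ \sup_{F,g}\ \E[\text{bits sent}]
\quad\text{s.t.}\quad \sup_{F,g}\ \E f(\hat x)\le\epsilon .
\end{equation}
The tilde notation hides powers of $\Lambda=\log_2(2W\kappa\Delta/\epsilon)$.

\section{Thermally Quantized SGD}

The algorithm runs in stages, each of which reduces the error by a constant factor. A stage has $n$ communication rounds, during which the server takes $N$ small steps called \emph{ticks}. Ticks need no oracle calls of their own. The parameters are
\begin{equation}\label{eq:par}
\begin{aligned}
&N=\text{the least power of two that is at least }2^{15}\kappa, && J=1+\log_2N,\qquad h=\frac{16}{N\sqrt\mu},\\
&n=\text{the least power of two that is at least }1100(J\kappa)^{2/3}, && q=N/n .
\end{aligned}
\end{equation}
We have $16\le J\le17+\log_2\kappa$. Hence $J^2\le289\kappa$ and $n\le N$, so $q$ is a power of two.

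\subsection{Gaussian Quantization of Dyadic Sums}

We need a quantizer whose error is exactly Gaussian and whose cost depends on the signal-to-noise ratio, with no dependence on the dimension. Appendix~\ref{app:lem} derives it from \cite{sfrl}.

\begin{lemma}[Gaussian quantizer]\label{lem:quant}
Let $s>0$ be public. With fresh shared randomness, a worker holding a vector $a$ of any known dimension can send a prefix-free message from which the receiver computes a sample of $\cN(a,s^2I)$. The expected length is at most $\frac32\|a\|^2/s^2+5$ bits.
\end{lemma}

The server stores a position $x$, a velocity $v$ and registers $p_0,\dots,p_{J-1}$, all in $\R^d$. The \emph{exchange} with register $j$ and input $Y\in\R^d$ is the update
\begin{equation}\label{eq:exch}
(v,p_j)\ \leftarrow\ \Big(\frac{J}{J+1}(v+p_j)-Y,\ \ \frac{1}{J+1}(v+p_j)+Y\Big).
\end{equation}
Let $\nu(t)$ be the largest $j$ such that $2^j$ divides $t$. In tick $t=1,\dots,N$ the server sets $x_t=x_{t-1}+hv$. It then performs exchanges with registers $j=0,1,\dots,\nu(t)$, in this order, with inputs $Y_{t,j}$.

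This recursion contains no gradient step. Gradients enter only through the inputs. For a sequence $c=(c_1,\dots,c_N)$ in $\R^d$ and $0\le j\le\nu(t)$, define the dyadic sums and the dyadic norm by
\[
c[t,j]=\sum_{s=t-2^j+1}^{t}c_s,\qquad \dy{c}^2=\sum_{t=1}^N\sum_{j=0}^{\nu(t)}\|c[t,j]\|^2 .
\]
Define also the linear map
\begin{equation}\label{eq:A}
(\cA c)_{t,j}=\begin{cases}\frac1{J+1}\,c[t,j+1],& j<\nu(t),\\[2pt] -\frac J{J+1}\,c[t,j],& j=\nu(t).\end{cases}
\end{equation}
The entry $(\cA c)_{t,j}$ depends only on $c_1,\dots,c_t$. The next lemma, also proved in Appendix~\ref{app:lem}, says that adding $\cA c$ to the inputs has the same effect as adding $c$ to the velocity.

\begin{lemma}[Inputs simulate impulses]\label{lem:shadow}
Fix inputs $Y$ and a sequence $c$. Start a \emph{shadow system} in the same state as the server. In tick $t$ it moves its position by $hv$, adds $c_t$ to $v$, and performs the exchanges with inputs $Y_{t,j}-(\cA c)_{t,j}$. Then the two systems have the same position and velocity at the end of every tick. Moreover, $\sum_{t,j}\|(\cA c)_{t,j}\|^2\le\dy{c}^2$.
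\end{lemma}

\subsection{Convergence Bound for Smooth and Strongly Convex Functions}

A stage starts from a point $y$ and has a \emph{temperature} $\theta>0$. Put $\lambda^2=\theta/(J+1)$. The initial state has independent components
\begin{equation}\label{eq:init}
x_0\sim\cN\big(y,\tfrac\theta LI\big),\qquad v\sim\cN(0,\theta I),\qquad p_j\sim\cN\big(0,\tfrac\theta JI\big).
\end{equation}
The output of the stage is
\begin{equation}\label{eq:out}
y^+=\frac1{4N}\sum_{t=1}^N(x_t+3x_{t-1}).
\end{equation}
We analyze the shadow system driven by the exact impulses $b^*_t=-h\nabla F(x_t)$. Its energy is
\[
H=f(x)+\frac12\|v\|^2+\frac J2\sum_{j}\|p_j\|^2 .
\]
Let $H_t$ be the energy after tick $t$, and let $M=\max_{0\le t\le N}\E H_t$. The following theorem is proved in Appendix~\ref{app:energy}.

\begin{theorem}[Quantization noise does not accumulate]\label{thm:energy}
Fix $y$, and let Assumptions~\ref{a2} and~\ref{a3} hold. Suppose that $Y=\cA b+\zeta$ for a square-integrable random sequence $b$. Suppose that each $\zeta_{t,j}$ has law $\cN(0,\lambda^2I)$ and is independent of the collection formed by the initial state, $b_1,\dots,b_t$ and the earlier entries of $\zeta$. Then
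\begin{align}
0.97\,M&\le f(y)+\underbrace{4J\theta d}_{\text{\rm quantization}}+\underbrace{J\,\E\dy{b-b^*}^2}_{\text{\rm gradient estimation}},\label{eq:M}\\
\E f(y^+)&\le0.8\,M.\label{eq:contract}
\end{align}
\end{theorem}

A stage has about $2N$ exchanges, and the noise in each one injects energy $\theta d/2$ on average. Adding these contributions would give a term of order $N\theta d$. The term in \eqref{eq:M} is only of order $\theta d\log N$, so the quantizer can be much coarser.

\subsection{TQ-SGD Algorithm}

It remains to build $b$ from few oracle calls. Round $r$ covers the ticks in the window $I_r=\{(r-1)q+1,\dots,rq\}$. After a window ends, the workers query a uniformly random point of it. They extrapolate their last two minibatch gradients over the next window. The delay errors of this rule telescope, so long dyadic sums of $b-b^*$ behave like martingales.

\begin{algorithm}[ht]
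\caption{TQ-SGD}\label{alg}
\KwIn{$y_0,\Delta,\epsilon$, the parameters \eqref{eq:par}, and $K=\lceil\log_{8/7}(\Delta/\epsilon)\rceil$}
\For{$k=0,\dots,K-1$}{
Set $D=(7/8)^k\Delta$, $\ \theta=D/(160Jd)$, $\ \lambda^2=\theta/(J+1)$, $\ m=\max\{1,\lceil2^{20}J^2\sigma^2/(\mu WnD)\rceil\}$\;
Draw the state \eqref{eq:init} with $y=y_k$ from shared randomness, and set $z_0=x_0$\;
\For{$r=1,\dots,n$}{
\textbf{Worker $i$:} let $G^{(i)}_{r-1}$ be the mean of $m$ stochastic gradients at $z_{r-1}$, with $G^{(i)}_{-1}=G^{(i)}_0$\;
\quad set $b^{(i)}_t=-h\big(2G^{(i)}_{r-1}-G^{(i)}_{r-2}\big)$ for $t\in I_r$\;
\quad send $\big((\cA b^{(i)})_{t,j}\big)_{t\in I_r,\,j\le\nu(t)}$ as one vector, using Lemma~\ref{lem:quant} with $s^2=W\lambda^2$\;
\textbf{Server:} average the $W$ decoded vectors to obtain the inputs $Y_{t,j}$, and run the ticks $t\in I_r$\;
\quad set $z_r=x_t$ for a uniform $t\in I_r$, drawn from shared randomness\;
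}
Set $y_{k+1}=y^+$ as in \eqref{eq:out}\;
}
\KwOut{$y_K$}
\end{algorithm}

\begin{theorem}[Convergence and communication cost]\label{thm:main}
Under Assumptions~\ref{a1}--\ref{a3}, Algorithm~\ref{alg} satisfies $\E f(y_K)\le\epsilon$. It uses at most
\[
Kn+2^{23}J^2\frac{\sigma^2}{\mu W\epsilon}
\]
iterations. The expected total number of bits is
\begin{equation}\label{eq:bits}
O\big(K\,(JWd+J^2d\sqrt\kappa+Wn)\big).
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The product $W\sqrt\kappa$ of earlier bounds has become a sum. The three terms of \eqref{eq:bits} pay for the sampling noise, for the true gradients, and for a constant overhead per message.

The true gradients are common to all workers, and each worker already has a noisy copy of them. The workers can therefore run the server's recursion themselves and decode one another's messages with this side information. The server needs to decode only the final point. Appendix~\ref{app:side} gives this variant and proves the following.

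\begin{theorem}[Cost with side information]\label{thm:side}
There is an absolute constant $C$ such that, under Assumptions~\ref{a1}--\ref{a3} and for every $W\ge1$, some protocol achieves $\E f(\hat x)\le\epsilon$ within
\[
C\Lambda^3\Big(\kappa^{2/3}+\frac{\sigma^2}{\mu W\epsilon}\Big)
\]
iterations. Each worker sends at most $C\Lambda^3(d+\kappa^{2/3})$ bits in expectation.
\end{theorem}

\section{Discussions}

\subsection{Tightness for Quadratic Objectives}

Isotropic quadratics give a matching lower bound. Bounds of this form are known \cite{tl,braverman,barnes}. Appendix~\ref{app:lower} adapts the Fisher information argument of \cite{barnes} to our cost measure, the expected total length.

\begin{theorem}[Lower bound]\label{thm:lower}
For all $d,W,T\ge1$ and $\kappa\ge1$,
\[
B^*(T,W,\epsilon)\ge\max\Big\{\frac{d\sigma^2}{6\mu\epsilon T},\ \frac d2\log_2\frac{\Delta}{5\epsilon}\Big\}.
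\]
\end{theorem}

\begin{corollary}[Value of the DQP]\label{cor:dqp}
If $d\ge\kappa^{2/3}$ and $T\ge2C\Lambda^3\max\{\kappa^{2/3},\sigma^2/(\mu W\epsilon)\}$, then
\[
B^*(T,W,\epsilon)=\tilde\Theta\Big(d+\frac{d\sigma^2}{\mu\epsilon T}\Big).
\]
\end{corollary}

Indeed, apply Theorem~\ref{thm:side} to $\max\{1,\lceil2C\Lambda^3\sigma^2/(\mu\epsilon T)\rceil\}\le W$ of the workers. This takes at most $T$ iterations, and its cost is within a factor $O(\Lambda^6)$ of Theorem~\ref{thm:lower}. In this range, ill-conditioning and non-quadratic curvature together cost only logarithmic factors in communication.

\subsection{Dynamic Allocation of Bits}

A motivating question of \cite{dqsgd} was whether precision should rise or fall during training. The schedule that attains Corollary~\ref{cor:dqp} follows a dyadic pattern instead. By the block estimates in Appendix~\ref{app:main}, sampling noise costs each worker $O(d\,2^{\nu(r)}/n)$ bits in round $r$ of a stage. Half of the rounds thus receive a budget of order $d/n$, a quarter receive twice as much, and so on. Every time scale receives $O(d)$ bits in total.

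\subsection{Scope of the Results}

Accelerated SGD can work with $T$ as small as $\tilde O(\sqrt\kappa)$. We do not determine $B^*$ for $T$ between $\sqrt\kappa$ and $\kappa^{2/3}$, or for $d<\kappa^{2/3}$. Our results count oracle calls and uplink bits. The constants are large, and we make no claim about the running time of the encoder or of the side-information decoder.

\section{Conclusion}

We determined the communication cost of smooth, strongly convex distributed stochastic optimization up to logarithmic factors, for $d\ge\kappa^{2/3}$ and iteration budgets reaching well below that of SGD. A linear speedup needs only polylogarithmically many bits per coordinate from each worker over the whole run. Whether the same cost is possible at the fully accelerated iteration count remains open.

\appendices

\section{Proofs of Lemmas \ref{lem:quant} and \ref{lem:shadow}}\label{app:lem}

\emph{Proof of Lemma~\ref{lem:quant}.} We use the Poisson functional representation \cite[proof of Theorem~1]{sfrl}. Let $Z_1,Z_2,\dots$ be independent with law $Q$. Independently, let $E_1<E_2<\cdots$ be the arrival times of a unit-rate Poisson process. Suppose that $P$ has density $\varphi$ with respect to $Q$, and let $k^*$ minimize $E_k/\varphi(Z_k)$. Then $Z_{k^*}$ has law $P$, the minimum is exponential with mean one, and
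\[
\E\log_2k^*\le\frac{\KL(P\|Q)}{\ln2}+e^{-1}\log_2e+1 .
\]
Here and below, $\KL$ is measured in nats.

By scaling, assume $s=1$. Take $Q=\cN(0,I)$ and $P=\cN(a,I)$. The density is $\varphi_a(z)=\exp(\langle a,z\rangle-\|a\|^2/2)$, and $\KL(P\|Q)=\|a\|^2/2$. The pairs $(Z_k,E_k)$ are shared. The worker sends $k^*$ in the Elias gamma code, which takes at most $2\log_2k^*+1$ bits. The stated bound follows.\hfill$\square$

\emph{Proof of Lemma~\ref{lem:shadow}.} Let $e$ be the shadow velocity minus the server's velocity, and define $e_j$ likewise for register $j$. An exchange whose shadow input is smaller by $a$ acts on these differences by
\[
(e,e_j)\leftarrow\Big(\frac J{J+1}(e+e_j)+a,\ \frac1{J+1}(e+e_j)-a\Big).
\]
Split $\{1,\dots,t\}$ into consecutive blocks of decreasing lengths according to the binary expansion of $t$. We claim that after tick $t$ we have $e=0$, and that $e_j$ is the sum of $c$ over the block of length $2^j$, or zero if there is no such block. This holds for $t=0$.

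Assume the claim for $t-1$, and write $\nu=\nu(t)$. Since $e=0$, the two positions move equally in tick $t$. The impulse makes $e=c[t,0]$. For $j<\nu$, the difference $e_j$ is the sum of $c$ over $(t-2^{j+1},t-2^j]$. So if $e=c[t,j]$ before exchange $j$, then $e+e_j=c[t,j+1]$. By \eqref{eq:A}, the exchange leaves $e=c[t,j+1]$ and $e_j=0$. Before the last exchange we therefore have $e=c[t,\nu]$ and $e_\nu=0$. That exchange leaves $e=0$ and $e_\nu=c[t,\nu]$, which proves the claim.

Finally, each term $\|c[t,j]\|^2$ occurs in $\sum_{t,j}\|(\cA c)_{t,j}\|^2$ with total coefficient at most $(1+J^2)/(J+1)^2\le1$.\hfill$\square$

\section{Proof of Theorem \ref{thm:energy}}\label{app:energy}

All variables in this appendix belong to the shadow system with impulses $b^*$. Its inputs are $a_{t,j}+\zeta_{t,j}$, where $a=\cA(b-b^*)$. The variable $\zeta_{t,j}$ is independent of the pair formed by $a_{t,j}$ and the state before that exchange. Since $\nabla F$ is Lipschitz, all states are square-integrable and $M<\infty$.

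Let $\pi$ be the probability measure on states with density proportional to $e^{-H/\theta}$. For a random state $X$ with differential entropy $\Ent(X)$, define the free energy
\[
\Phi(X)=\E H(X)-\theta\,\Ent(X)=\theta\,\KL(\mathrm{law}(X)\|\pi)-\theta\ln\int e^{-H/\theta}.
\]
It is finite initially, and Steps 1 and 2 show that it stays finite.

\emph{Step 1: the move and the impulse.} The maps $x\mapsto x+hv$ and $v\mapsto v-h\nabla F(x)$ are shears of the state space. They are bijections that preserve Lebesgue measure, so they preserve entropy. In tick $t$ we have $hv=x_t-x_{t-1}$, and together they change the energy by
\[
F(x_t)-F(x_{t-1})-\langle\nabla F(x_t),x_t-x_{t-1}\rangle+\frac{h^2}2\|\nabla F(x_t)\|^2\le h^2Lf(x_t).
\]
The inequality uses convexity and smoothness. Over all ticks, these operations increase $\Phi$ by at most $Nh^2LM=256\kappa M/N\le M/128$.

\emph{Step 2: an exchange.} Replace $(v,p_j)$ by the coordinates $u=v+p_j$ and $w=p_j-u/(J+1)$. Then
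\[
\frac12\|v\|^2+\frac J2\|p_j\|^2=\frac{J}{2(J+1)}\|u\|^2+\frac{J+1}2\|w\|^2 .
\]
Under $\pi$, the coordinate $w$ therefore has law $\cN(0,\lambda^2I)$ and is independent of the other coordinates, which we denote by $X'$. The exchange \eqref{eq:exch} keeps $X'$ and replaces $w$ by $a_{t,j}+\zeta_{t,j}$.

By the chain rule, the new divergence from $\pi$ is the sum of two terms. The first is the divergence of the marginal law of $X'$, which is at most the old divergence of the whole state. The second is
\[
\E\,\KL\big(\mathrm{law}(a_{t,j}+\zeta_{t,j}\mid X')\,\big\|\,\cN(0,\lambda^2I)\big)\le\frac{\E\|a_{t,j}\|^2}{2\lambda^2},
\]
by the independence of $\zeta_{t,j}$ and the convexity of $\KL$. Thus $\Phi$ increases by at most $\frac{J+1}2\E\|a_{t,j}\|^2$. By Lemma~\ref{lem:shadow}, all exchanges together contribute at most $J\,\E\dy{b-b^*}^2$.

Write $X_t$ for the state after tick $t$. Steps 1 and 2 give
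\begin{equation}\label{eq:clausius}
\E H_t\le\E H_0+\theta\big(\Ent(X_t)-\Ent(X_0)\big)+\frac M{128}+J\,\E\dy{b-b^*}^2 .
\end{equation}

\emph{Step 3: the entropy gain.} Let $\beta=50$. The divergence of $X_t$ from the measure proportional to $e^{-H/(\beta\theta)}$ is nonnegative. Together with $f(x)\ge\frac\mu2\|x-x^*\|^2$, this yields
\[
\Ent(X_t)\le\frac{\E H_t}{\beta\theta}+\frac d2\Big(\ln\frac{2\pi\beta\theta}\mu+\ln(2\pi\beta\theta)+J\ln\frac{2\pi\beta\theta}J\Big).
\]
Subtracting the entropy of the Gaussian state \eqref{eq:init}, we get
\[
\theta\big(\Ent(X_t)-\Ent(X_0)\big)\le\frac M{50}+\frac{\theta d}2\big(\ln\kappa+(J+2)\ln50\big).
\]
Smoothness gives $\E H_0\le f(y)+(J+2)\theta d/2$. Since $J\ge16$ and $\ln\kappa\le J$, the terms containing $\theta d$ add up to at most $4J\theta d$. Maximizing \eqref{eq:clausius} over $t$ proves \eqref{eq:M}, because $1-\frac1{50}-\frac1{128}>0.97$.

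\emph{Step 4: time averaging.} Let $P=v+\sum_jp_j$ be the total momentum, and let $\mathcal K=H-f(x)$ be the kinetic energy. Since $\|\sum_jp_j\|^2\le J\sum_j\|p_j\|^2$, we have
\begin{equation}\label{eq:P}
\langle v,P\rangle\le3\mathcal K,\qquad\|P\|^2\le4\mathcal K .
\end{equation}
Exchanges preserve $P$, so
\begin{equation}\label{eq:mom}
P_t=P_{t-1}+b^*_t .
\end{equation}
Set $S_t=\langle x_t-x^*,P_t\rangle$. Then $|S_t|\le2\sqrt{2f(x_t)\mathcal K_t/\mu}\le\sqrt{2/\mu}\,H_t$. Also,
\[
S_t-S_{t-1}=h\langle v_{t-1},P_{t-1}\rangle-h\langle x_t-x^*,\nabla F(x_t)\rangle\le3h\big(H_{t-1}-f(x_{t-1})\big)-hf(x_t).
\]
Sum over $t$, take expectations, and divide by $4Nh=64/\sqrt\mu$. By convexity,
\[
\E f(y^+)\le\frac1{4N}\sum_{t=1}^N\E\big[f(x_t)+3f(x_{t-1})\big]\le\Big(\frac34+\frac{\sqrt2}{32}\Big)M\le0.8M .
\]
This proves \eqref{eq:contract}.\hfill$\square$

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

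Consider one stage and condition on its starting point $y$. Let $b$ and $G_r$ be the averages over the workers of $b^{(i)}$ and $G^{(i)}_r$. For the analysis only, let $G_n$ be a further such average at $z_n$.

Given the past and the vectors to be sent, the quantization errors of a round are independent Gaussians with variance $W\lambda^2$ per coordinate. Their average has variance $\lambda^2$. Hence $Y=\cA b+\zeta$ with $\zeta$ as in Theorem~\ref{thm:energy}. Square integrability of $b$ follows by induction on the rounds.

\emph{Step 1: the estimation error.} Put
\[
\eta=hq,\qquad V=\frac{\sigma^2}{Wm}+2L^2\eta^2M .
\]
Write $\|X\|_{L^2}=(\E\|X\|^2)^{1/2}$. The server and the shadow have the same velocity at the end of each tick, so $\E\|v_t\|^2\le2M$. The length of the path travelled in one window thus has $L^2$ norm at most $\eta\sqrt{2M}$. Consequently, the oscillation of $\nabla F$ along one window has $L^2$ norm at most $\sqrt V$. The sampling error of each $G_r$ obeys the same bound. For $t\in I_r$, the triangle inequality gives
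\[
\|G_{r-1}-\nabla F(x_t)\|_{L^2}\le3\sqrt V,\qquad\|G_{r-2}-\nabla F(x_t)\|_{L^2}\le4\sqrt V .
\]
Therefore $\|b_t-b^*_t\|_{L^2}\le10h\sqrt V$. For a dyadic block $I$ with $|I|\le q$, it follows that
\begin{equation}\label{eq:short}
\E\Big\|\sum_{t\in I}(b_t-b^*_t)\Big\|^2\le100h^2|I|^2V .
\end{equation}

For longer blocks, let $\Gamma_r=q^{-1}\sum_{t\in I_r}\nabla F(x_t)$ and $\delta_r=G_r-G_{r-1}$. Then $\delta_0=0$ and $\|\delta_r\|_{L^2}\le4\sqrt V$. The point $z_r$ is drawn after window $r$ is complete. So the vectors $G_r-\Gamma_r$ are martingale differences with second moments at most $V$. We have the identity
\[
\sum_{t\in I_r}(b_t-b^*_t)=-\eta(2G_{r-1}-G_{r-2}-\Gamma_r)=-\eta\big[(G_r-\Gamma_r)-\delta_r+\delta_{r-1}\big].
\]
If $I$ consists of $u\ge1$ consecutive windows, the terms $\delta_r$ telescope, and
\begin{equation}\label{eq:long}
\E\Big\|\sum_{t\in I}(b_t-b^*_t)\Big\|^2\le\eta^2(\sqrt u+8)^2V\le81u\eta^2V .
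\end{equation}
By \eqref{eq:short} and \eqref{eq:long}, the blocks of any one length contribute at most $100n\eta^2V$ to $\E\dy{b-b^*}^2$. There are $J$ lengths, and $\eta=16/(n\sqrt\mu)$. The choices of $m$ and $n$ now give
\begin{equation}\label{eq:err}
J\,\E\dy{b-b^*}^2\le\frac{25600J^2\sigma^2}{\mu Wmn}+\frac{200\cdot16^4J^2\kappa^2}{n^3}M\le\frac D{40}+\frac M{100}.
\end{equation}

\emph{Step 2: convergence.} We have $4J\theta d=D/40$. Theorem~\ref{thm:energy} and \eqref{eq:err} imply
\[
0.96M\le f(y)+\frac D{20},\qquad\E f(y^+)\le\frac56\Big(f(y)+\frac D{20}\Big).
\]
Now average over $y=y_k$. If $\E f(y_k)\le D$, then $\E f(y_{k+1})\le\frac78D$, and the average of $M$ is at most $2D$. By induction, $\E f(y_K)\le\epsilon$.

A stage uses $nm$ iterations. The last value of $D$ exceeds $\epsilon$, so the sum of $1/D$ over the stages is at most $8/\epsilon$. This gives the stated number of iterations.

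\emph{Step 3: communication.} By Lemmas~\ref{lem:quant} and~\ref{lem:shadow}, the expected cost of a stage is at most
\begin{equation}\label{eq:cost}
\frac3{2\lambda^2}\cdot\frac1W\sum_i\E\dy{b^{(i)}}^2+5Wn,\qquad\text{where }\frac1{\lambda^2}=\frac{160J(J+1)d}D .
\end{equation}
Let $c^{(i)}$ be obtained from $b^{(i)}$ by replacing each $G^{(i)}_r$ with its sampling error. Then $b^{(i)}-c^{(i)}$ does not depend on $i$. Since the dyadic norm comes from an inner product,
\[
\frac1W\sum_i\dy{b^{(i)}}^2\le\dy b^2+\frac1W\sum_i\dy{c^{(i)}}^2\le2\dy{b^*}^2+2\dy{b-b^*}^2+\frac1W\sum_i\dy{c^{(i)}}^2 .
\]
The sampling errors of worker $i$ are martingale differences with second moments at most $\sigma^2/m$. The estimates \eqref{eq:short} and \eqref{eq:long} apply to $c^{(i)}$, with the true gradients replaced by zero and $V$ replaced by $\sigma^2/m$. Hence
\begin{equation}\label{eq:noise}
\E\dy{c^{(i)}}^2\le100Jn\eta^2\frac{\sigma^2}m\le\frac{WD}{40J}.
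\end{equation}

It remains to bound the exact impulses, which we do conditionally on $y$. Consider the sum of $b^*$ over a block of length $l$. By smoothness, its second moment is at most $2Lh^2l^2M$. By \eqref{eq:mom}, the sum is also a difference of two momenta, so \eqref{eq:P} bounds its second moment by $16M$. Therefore
\[
\E\dy{b^*}^2\le M\sum_{l=1,2,4,\dots,N}\frac Nl\min\{2Lh^2l^2,16\}=O(Nh\sqrt L\,M)=O(\sqrt\kappa\,M),
\]
because the terms decay geometrically on both sides of $l=\sqrt{8/L}/h$.

Substitute this bound, \eqref{eq:err} and \eqref{eq:noise} into \eqref{eq:cost}, and average over $y$. The cost of a stage is $O(J^2d\sqrt\kappa+JWd+Wn)$, which proves \eqref{eq:bits}.\hfill$\square$

\section{Proof of Theorem \ref{thm:side}}\label{app:side}

We modify Algorithm~\ref{alg}, run with target error $\epsilon/4$, and let $K$ be its number of stages. Put
\[
\ell=\lceil\ln(144KnW^2\kappa\Delta/\epsilon)\rceil=O(\Lambda).
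\]
At each query point, every worker draws $\ell$ independent minibatches instead of one. This multiplies the number of iterations by $\ell$, which gives the stated iteration bound.

In round $r$ of a stage, worker $i$ now has $\ell$ replicas $a^{(i,1)},\dots,a^{(i,\ell)}$ of its message vector. We normalize them by $\sqrt W\lambda$. Each replica has the form $\sum_{0\le s<r}\alpha_{r,s}\otimes G_s^{(i,l)}$, where the coefficient vectors $\alpha_{r,s}$ are public and deterministic. Define
\[
\rho_r^2=\frac{\sigma^2}m\sum_{0\le s<r}\|\alpha_{r,s}\|^2 .
\]
This bounds the second moment of the sampling error of a replica. Equality holds when the minibatch errors are independent with second moment exactly $\sigma^2/m$. Applying \eqref{eq:noise} to such errors shows that, in every stage,
\begin{equation}\label{eq:rho}
\sum_{r=1}^n\rho_r^2\le\frac1{W\lambda^2}\cdot\frac{WD}{40J}=4(J+1)d .
\end{equation}

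\emph{The protocol.} Worker $i$ selects the index $k^*$ for $a^{(i,1)}$ as in Appendix~\ref{app:lem}. It computes
\[
R=4\rho_r+\max_l\|a^{(i,1)}-a^{(i,l)}\|,\qquad u=\lceil R^2\rceil+2\ell .
\]
Fresh shared randomness assigns an independent infinite string of fair bits to every index. The worker sends $u$ in the Elias gamma code, followed by the first $3u$ bits of the string of $k^*$.

Every other worker $i'$ forms the list
\[
\mathcal L=\big\{k:\ E_k\le e^u\varphi_{a^{(i',l)}}(Z_k)\text{ for some }l\le\ell\big\}.
\]
It decodes the unique index in $\mathcal L$ with the announced bits. If there is no unique such index, it uses the index $1$. Each worker runs its own copy of the server's recursion with the indices it has decoded.

\emph{Communication.} The difference between two replicas of one worker consists only of sampling error. This remains true after a decoding failure. Hence $\E R^2=O(\ell\rho_r^2)$, and the message has expected length $O(\ell\rho_r^2+\ell)$. By \eqref{eq:rho}, each worker sends
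\[
O\big(\ell K(Jd+n)\big)=O\big(\Lambda^3(d+\kappa^{2/3})\big)
\]
bits in expectation.

\emph{Decoding failures.} Consider a reference execution, with the same randomness, in which everyone is told the correct indices. Its iterates have the law of those of Algorithm~\ref{alg}. The actual execution agrees with it until the first failure, so it suffices to bound the probability of a failure in the reference execution.

Fix a round $r$, and let $a^\circ$ be the normalized message computed from exact gradients at the query points. For a fixed worker, let $e_{l,s}$ be the sampling error of $G^{(i,l)}_s$. For $0\le t\le r$, set
\[
U_{l,t}=\Big\|\sum_{s<t}\alpha_{r,s}\otimes e_{l,s}\Big\|^2+\frac{\sigma^2}m\sum_{t\le s<r}\|\alpha_{r,s}\|^2 .
\]
Each $U_{l,t}$ is a nonnegative supermartingale in $t$. Given the past, including the current query point, their next values are independent across $l$. Their product is therefore a supermartingale too, and
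\[
\E\prod_{l=1}^\ell\|a^{(i,l)}-a^\circ\|^2\le\rho_r^{2\ell}.
\]
By Markov's inequality, with probability at least $1-W4^{-\ell}$ every worker has a replica within $2\rho_r$ of $a^\circ$. If $\rho_r=0$, this holds almost surely.

Condition on replicas with this property, and fix a sender and a receiver. Write $a=a^{(i,1)}$ for the sender's vector. By the triangle inequality, the receiver has a replica $a'$ with $\|a-a'\|\le R$. We have
\[
\frac{E_{k^*}}{\varphi_{a'}(Z_{k^*})}=\frac{E_{k^*}}{\varphi_a(Z_{k^*})}\cdot\frac{\varphi_a(Z_{k^*})}{\varphi_{a'}(Z_{k^*})}.
\]
The first factor has mean one. The second has mean $e^{\|a-a'\|^2}\le e^{R^2}$, since $Z_{k^*}\sim\cN(a,I)$. Markov's inequality, applied to each factor, gives $\Pr[k^*\notin\mathcal L]\le2e^{-\ell}$.

Each density $\varphi$ integrates to one, so $\E|\mathcal L|\le\ell e^u$. The bit strings are independent of $\mathcal L$ and $k^*$. Hence a wrong index in $\mathcal L$ matches the announced bits with probability at most $\ell e^u8^{-u}\le e^{-\ell}$, where we used $u\ge2\ell$. A union bound shows that the total failure probability is at most
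\[
4KnW^2e^{-\ell}\le\frac{\epsilon}{36\kappa\Delta}.
\]

\emph{The output.} Let $\mathcal B$ be the ball of radius $2\sqrt{2\Delta/\mu}$ around $y_0$. Outside $\mathcal B$ we have $f>\Delta\ge f(y_0)$, and on $\mathcal B$ we have $f\le9\kappa\Delta$. Worker $1$ replaces its final point by $y_0$ if that point lies outside $\mathcal B$, which does not increase $f$. It then sends the nearest point $\hat x$ of a fixed $\sqrt{\epsilon/(4L)}$-net contained in $\mathcal B$. This costs $O(d\Lambda)$ bits. Smoothness gives $f(y+e)\le2f(y)+L\|e\|^2$, so
\[
\E f(\hat x)\le2\cdot\frac\epsilon4+\frac\epsilon4+9\kappa\Delta\cdot\frac\epsilon{36\kappa\Delta}=\epsilon .
\]
This completes the proof.\hfill$\square$

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

By translation, assume $y_0=0$. Let $a=\sqrt{2\Delta/(\mu d)}$. For $w\in[-a,a]^d$, take
\[
F(x)=\frac\mu2\|x-w\|^2,\qquad g(x;\xi)=\mu(x-\xi),\qquad\xi\sim\cN(w,s^2I),\qquad s^2=\frac{\sigma^2}{\mu^2d}.
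\]
These instances satisfy all our assumptions. Give each worker its $T$ samples $\Xi_i$ in advance, and include any private coins in the shared randomness $\omega$.

Consider a feasible protocol with transcript $\Pi$ and expected length at most $B$ on every instance. Projecting onto the cube, we may assume that $\hat x$ is bounded, and $\E\|\hat x-w\|^2\le2\epsilon/\mu$. Given $\omega$, the transcripts form a prefix-free set. Under any prior on $w$, the conditional entropy of $\Pi$ given $\omega$ is therefore at most $B\ln2$.

For the second bound, let $w$ be uniform on the cube. The Gaussian maximizes entropy for a given second moment, so
\[
B\ln2\ge I(w;\Pi\mid\omega)\ge d\ln(2a)-\frac d2\ln\frac{4\pi e\epsilon}{\mu d}=\frac d2\ln\frac{2\Delta}{\pi e\epsilon}\ge\frac d2\ln\frac\Delta{5\epsilon}.
\]

For the first bound we may assume $\sigma>0$. Give $w$ the density $\psi(w)=\prod_ja^{-1}\cos^2(\pi w_j/(2a))$. Its score satisfies
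\[
\E\|\nabla\ln\psi(w)\|^2=\frac{\pi^2d}{a^2}\le\frac{\mu d^2}{4\epsilon}.
\]
Let $S_i=s^{-2}\sum_{\xi\in\Xi_i}(\xi-w)$, and let $m_i=\E[S_i\mid\Pi,\omega,w]$. Integration by parts in $w$ gives
\[
d=\E\Big\langle\hat x-w,\ \nabla\ln\psi(w)+\sum_iS_i\Big\rangle=\E\Big\langle\hat x-w,\ \nabla\ln\psi(w)+\sum_im_i\Big\rangle .
\]
Since $\E[m_i\mid w]=0$, the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:vt}
\E\Big\|\sum_im_i\Big\|^2\ge\frac{\mu d^2}{2\epsilon}-\frac{\mu d^2}{4\epsilon}=\frac{\mu d^2}{4\epsilon}.
\end{equation}

Given $w$, $\omega$ and any prefix of the transcript, the data sets $\Xi_i$ remain independent. A bit sent by one worker thus changes the conditional mean of that worker's score only. Each $m_i$ is the limit of the martingale of these conditional means, and no two of the martingales move at the same step. Hence $\E\langle m_i,m_{i'}\rangle=0$ for $i\ne i'$.

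Given $w$, the score $S_i$ has law $\cN(0,Ts^{-2}I)$. Any law with mean $m$ has divergence at least $s^2\|m\|^2/(2T)$ from this Gaussian. Using the independence of the $\Xi_i$ given $w$, we obtain
\[
\E\Big\|\sum_im_i\Big\|^2=\sum_i\E\|m_i\|^2\le\frac{2T}{s^2}\sum_iI(\Xi_i;\Pi\mid w,\omega)\le\frac{2T}{s^2}I(\Xi_1,\dots,\Xi_W;\Pi\mid w,\omega)\le\frac{2T}{s^2}B\ln2 .
\]
Comparison with \eqref{eq:vt} gives $B\ge d\sigma^2/(8\ln2\cdot\mu\epsilon T)\ge d\sigma^2/(6\mu\epsilon T)$.\hfill$\square$

\end{document}
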